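\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\rra}{\Rightarrow}
\newcommand{\termset}{T(\Sigma,X)}
\newcommand{\fsym}{\mathsf{f}}
\newcommand{\ssym}{\mathsf{s}}
\newcommand{\zero}{\mathsf{0}}
\newcommand{\cons}{\mathsf{cons}}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\round}{({\rra^*_{w_1}}\circ{\rra_{w_2}})}
\newcommand{\into}[1]{\xrightarrow{\,#1\,}}

\title{A Countdown Proof of the Recurrent-Pair Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Payet proved that, in an abstract reduction system on terms that is closed
under substitutions, every \emph{recurrent pair} yields an infinite
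\emph{binary chain}. His proof computes the evolution of two counters. We
prove the same statement, for the same starting terms, by applying one
substitution and counting down one counter. No auxiliary lemma, closed
formula or case distinction is needed. The argument also applies when the
counters are replaced by trees.
\end{abstract}

\section{Introduction}\label{sect:intro}

The subject of this paper is a criterion for non-termination that
Payet~\cite{payet24} introduced for term rewriting and logic programming.
It applies to any reduction system on terms that is closed under
substitutions. Suppose that a sequence $w_1$ of rules removes a context from
one argument of a term, and that a sequence $w_2$ refills this argument from
another one. Under syntactic conditions recalled in
Definition~\ref{def:rec-pair}, the two rewrites form a \emph{recurrent pair}.
The main result of~\cite{payet24}, Corollary~5.13, says that one can then
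perform infinitely many rounds, each made of some applications of $w_1$ and
one application of $w_2$. We give a simpler proof of this result, and we
first explain it on an example.

\subsection{Counting Down}

\begin{example}[{\cite[Example~5.3]{payet24}}]\label{ex:intro}
Take the rules
\[
r_1=\big(\fsym(x,\ssym(y)),\ \fsym(\ssym(x),y)\big)
\qquad
r_2=\big(\fsym(x,\zero),\ \fsym(\ssym(\zero),x)\big).
\]
Writing $n$ for the numeral $\ssym^n(\zero)$, we have
\[
\fsym(1,1)\to_{r_1}\fsym(2,0)\to_{r_2}\fsym(1,2)\to_{r_1}\fsym(2,1)
\to_{r_1}\fsym(3,0)\to_{r_2}\cdots
\]
One can show that this never stops by working out the term reached after
each round, but much less is needed. The rule $r_1$ counts the second
argument down to $0$, and then $r_2$ resets it to some numeral. All that
matters about the first argument is that it remains a numeral.
\end{example}

The proof in~\cite{payet24} takes the first route. It encodes terms by pairs
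$(m,n)$ of integers and shows by induction that $n-n_2$ applications of
$w_1$ lead to the pair $(m+(n-n_2)n_1,\,n_2)$, where $n_1$ and $n_2$ are
parameters of the recurrent pair (Lemma~5.10). It then computes the effect
of $w_2$ in two separate cases (Lemma~5.11), composes the formulas
(Proposition~5.12) and iterates.

We take the second route. We group the terms into \emph{levels} according
to their second argument and follow the level only. The original proof is
already elementary; the gain is that its computation disappears. Since the
first argument is no longer tracked, it does not even have to represent an
integer.

\subsection{Content of the Paper}

Section~\ref{sect:prel} fixes the notation. The criterion is stated and
proved in Section~\ref{sect:rec-pairs}. Section~\ref{sect:trees}, which that
proof does not use, extends it to trees. Earlier work is discussed in
Section~\ref{sect:rel-work}, and Section~\ref{sect:conclusion} concludes.

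\section{Preliminaries}\label{sect:prel}

The definitions of this section follow~\cite{payet24}. We write
$\nat=\{0,1,2,\dots\}$.

\subsection{Binary Relations}

Composition is read from left to right: $(a,b)\in\phi\circ\psi$ if
$(a,a')\in\phi$ and $(a',b)\in\psi$ for some $a'$. The reflexive and
transitive closure of $\phi$ is $\phi^*$. A \emph{$\phi$-chain} is a
sequence $a_0,a_1,\dots$ in which every consecutive pair $(a_i,a_{i+1})$
belongs to $\phi$.

\subsection{Terms and Substitutions}

We write $\termset$ for the set of terms over a signature $\Sigma$ and a set
$X$ of variables, and $u\theta$ for the result of applying a substitution
$\theta$ to $u$. A \emph{context} is a term that also contains special
constants, called \emph{holes}, each of which may occur several times. A
term or context is \emph{ground} if it has no variable.

Throughout, $c_1$ is a context with the two holes $\square$ and $\square'$,
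and $c_2$ is a context with the single hole $\square$. Filling every
$\square$ with $a$ and every $\square'$ with $b$ gives the terms $c_1[a,b]$
and $c_2[a]$. We put $c_2^0[a]=a$ and $c_2^{n+1}[a]=c_2[c_2^n[a]]$.

\subsection{Abstract Reduction Systems}

An \emph{abstract reduction system} (ARS) on terms is a pair
$(\termset,\rra_\Pi)$, where $\rra_\Pi$ is the union of a family
$(\rra_\pi)_{\pi\in\Pi}$ of binary relations on $\termset$. For a finite
sequence $w=\langle\pi_1,\dots,\pi_n\rangle$ over $\Pi$, we write $\rra_w$
for ${\rra_{\pi_1}}\circ\cdots\circ{\rra_{\pi_n}}$, which is the identity if
$n=0$.

\begin{definition}
The ARS is \emph{closed under substitutions} if $u\rra_w v$ implies
$u\theta\rra_w v\theta$, for all $u$, $v$, $w$ and $\theta$.
\end{definition}

Term rewriting has this property. So does the restricted form of logic
programming in~\cite[Definition~3.5]{payet24}, whose steps are the instances
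of certain rules.

\section{Binary Chains}\label{sect:binary-chains}

A \emph{binary chain} is an infinite $\round$-chain, where $w_1$ and $w_2$
are finite sequences over $\Pi$. If $w_2$ is not empty, such a chain
witnesses non-termination.

\subsection{Recurrent Pairs}\label{sect:rec-pairs}

\begin{definition}[{\cite[Definition~5.5]{payet24}}]\label{def:rec-pair}
In an ARS on terms that is closed under substitutions, a \emph{recurrent
pair} consists of two rewrites
\begin{align*}
c_1\big[x,\,c_2[y]\big] &\rra_{w_1} c_1\big[c_2^{n_1}[x],\,y\big],\\
c_1\big[x,\,c_2^{n_2}[s]\big] &\rra_{w_2}
  c_1\big[c_2^{n_3}[t],\,c_2^{n_4}[x]\big],
\end{align*}
where $x$ and $y$ are distinct variables that do not occur in $c_1$, the
context $c_2$ and the term $s$ are ground, $t\in\{x,s\}$, and
$n_1,\dots,n_4\in\nat$ satisfy $n_4\geq n_2$.
\end{definition}

In Example~\ref{ex:intro}, we have $c_1=\fsym(\square,\square')$,
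$c_2=\ssym(\square)$, $s=t=\zero$ and $(n_1,n_2,n_3,n_4)=(1,0,1,0)$.

\begin{theorem}[{\cite[Corollary~5.13]{payet24}}]\label{thm:main}
Consider a recurrent pair in an ARS on terms that is closed under
substitutions. For all $m,n\in\nat$ with $n\geq n_2$, there is an infinite
$\round$-chain from $c_1\big[c_2^m[s],c_2^n[s]\big]$.
\end{theorem}

\begin{proof}
Call the terms $s,\,c_2[s],\,c_2^2[s],\dots$ \emph{towers}, and put
\[
L_n=\big\{c_1[a,c_2^n[s]] \bigm| a \text{ is a tower}\big\},
\qquad B=\bigcup_{n\geq n_2}L_n .
\]
For any tower $a$ and any $n\in\nat$, the substitution
$\theta=\{x\mapsto a,\ y\mapsto c_2^n[s]\}$ leaves $c_1$, $c_2$ and $s$
unchanged. Applying it to the recurrent pair gives
\begin{align*}
c_1\big[a,\,c_2^{n+1}[s]\big] &\rra_{w_1}
  c_1\big[c_2^{n_1}[a],\,c_2^n[s]\big]\in L_n,\\
c_1\big[a,\,c_2^{n_2}[s]\big] &\rra_{w_2}
  c_1\big[c_2^{n_3}[t\theta],\,c_2^{n_4}[a]\big]\in B,
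\end{align*}
where the memberships hold because $a$ and $t\theta\in\{a,s\}$ are towers
and $n_4\geq n_2$. Thus
\begin{equation}\label{eq:countdown}
\cdots\into{w_1}L_{n_2+2}\into{w_1}L_{n_2+1}\into{w_1}L_{n_2}\into{w_2}B,
\end{equation}
where $L\into{w}L'$ means that every term of $L$ has a $\rra_w$-successor in
$L'$. So every term of $B$ has a $\round$-successor in $B$, and hence starts
an infinite chain.
\end{proof}

The proof does not require the levels $L_n$ to be disjoint, so it covers the
degenerate context $c_2=\square$. It also places no linearity condition on
$c_1$ or $c_2$.

\subsection{From Towers to Trees}\label{sect:trees}

Diagram~\eqref{eq:countdown} remains valid in situations where a pair of
integers no longer determines the term. Fix $c_1$, a ground term $s$ and a
ground context $g$ with holes $\square_1,\dots,\square_k$, where $k\geq1$
and every hole occurs.

\begin{definition}
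The term $s$ and the variables that do not occur in $c_1$ are \emph{trees of
depth $0$}. If $a_1,\dots,a_k$ are trees and $a_1$ has depth $n$, then
$g[a_1,\dots,a_k]$ is a \emph{tree of depth $n+1$}. The trees $e_n$ are
given by $e_0=s$ and $e_{n+1}=g[e_n,z_{n,2},\dots,z_{n,k}]$, where the
$z_{n,i}$ are distinct fresh variables.
\end{definition}

Depth is thus measured along the first argument of $g$. We do not need it
to be unique.

\begin{proposition}\label{prop:trees}
In an ARS on terms that is closed under substitutions, suppose that
\[
c_1\big[x,\,g[y,z_2,\dots,z_k]\big]\rra_{w_1}c_1[p,y]
\qquad\text{and}\qquad
c_1[x,e_{n_2}]\rra_{w_2}c_1[q,q'],
\]
where $x,y,z_2,\dots,z_k$ are distinct variables occurring neither in $c_1$
nor in $e_{n_2}$, the terms $p,q,q'$ are trees, and $q'$ has depth at least
$n_2$. Then there is an infinite $\round$-chain from $c_1[a,b]$ whenever $a$
and $b$ are ground trees and $b$ has depth at least $n_2$.
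\end{proposition}

\begin{proof}
Let $L_n$ consist of the terms $c_1[a,b]$ where $a,b$ are ground trees and
$b$ has depth $n$, and let $B=\bigcup_{n\geq n_2}L_n$. By the definition of
depth, each term of $L_{n+1}$ arises from the first left-hand side by
substituting ground trees for its variables outside $c_1$, with a tree of
depth $n$ for $y$. Each term of $L_{n_2}$ arises from the second left-hand
side by substituting ground trees too. Send any remaining variable of
$p,q,q'$ to $s$. Such a substitution turns $p,q,q'$ into ground trees
without lowering their depths. The right-hand sides therefore land in $L_n$
and in $B$ respectively. This is~\eqref{eq:countdown}, and we conclude as
before.
\end{proof}

Theorem~\ref{thm:main} is the case $k=1$, $g=c_2$, $p=c_2^{n_1}[x]$,
$q=c_2^{n_3}[t]$ and $q'=c_2^{n_4}[x]$.

\begin{example}
The first rule below reverses a list onto an accumulator. The second one
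restarts the reversal, with the list itself as the only element of the
accumulator:
\begin{align*}
r_1&=\big(\fsym(x,\cons(z,y)),\ \fsym(\cons(z,x),y)\big),\\
r_2&=\big(\fsym(x,\nil),\ \fsym(\cons(x,\nil),x)\big).
\end{align*}
These two rules do not fit Definition~\ref{def:rec-pair}, since the context
$\cons(z,\square)$ removed by $r_1$ is not ground.
Proposition~\ref{prop:trees} applies with $c_1=\fsym(\square,\square')$,
$g=\cons(\square_2,\square_1)$, $s=\nil$ and $n_2=0$. Hence $\fsym(a,b)$
starts an infinite rewrite sequence for all ground terms $a,b$ over
$\{\cons,\nil\}$.
\end{example}

\section{Related Work}\label{sect:rel-work}

\begin{itemize}
\item The closest work is~\cite{payet24}. Binary chains, recurrent pairs and
Theorem~\ref{thm:main} are due to Payet. So is the set $B$, which appears in
his Proposition~5.12 and which his Section~7 identifies as a recurrent set.
The two instantiations in our proof are also the first steps of his
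Lemmas~5.10 and~5.11. Our change is to replace the computation that follows
them by~\eqref{eq:countdown}. That computation does give explicit formulas
for the terms of the chain; they are not part of the theorem, and we do not
derive them.

\item According to~\cite{payet24}, the case where $w_1$ and $w_2$ have
length one, $c_1=\fsym(\square,\square')$ and $n_2=0$ was proved earlier
in~\cite{payet23}. Payet returned to recurrent pairs in~\cite{payet25}. We
have not seen the text of these two workshop notes, so our comparison is
with the proof in~\cite{payet24}.

\item Proving non-termination from a non-empty set in which every element
has a successor is the method of recurrent sets of Gupta et
al.~\cite{guptaHMRX08}. Endrullis and
Zantema~\cite[Theorem~2]{endrullisZ15} state it for abstract rewriting and
automate it with tree automata. The index of a level is a ranking function
in the sense of Floyd~\cite{floyd67}. Combining an invariant with a ranking
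function to show that an event keeps recurring is standard in temporal
verification~\cite{mannaP91}. We claim no novelty for these principles.

\item The pattern rules of Emmes, Enger and Giesl~\cite{emmesEG12}, adapted
to logic programs in~\cite{payetPatterns}, describe families of rewrite
sequences by explicit exponents. In this respect they are closer to the
original proof than to ours.
\end{itemize}

\section{Conclusion}\label{sect:conclusion}

In an ARS closed under substitutions, a recurrent pair acts as a countdown
with a reset: $w_1$ lowers the level by one and, at level $n_2$, $w_2$ leads
to some level that is at least $n_2$. This proves Payet's criterion in full
without computing the terms of the chain, and the same reasoning applies
when towers are replaced by trees.

\end{document}
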